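# A SLOWEST RATE FOR RELAXING HATHAWAY'S CONSTRAINT IN OVERFITTED NORMAL MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

Hathaway's estimator maximizes the likelihood of a univariate normal mixture subject to a lower bound $c_n$ on the ratios of the component standard deviations. Earlier work asks how fast $c_n$ may tend to 0 when the number of components is known. We show that when too many components are fitted, there is also a limit on how slowly it may do so. Assume that $\log c_n=o(n)$ and that $\limsup c_n$ is below the smallest true ratio. If $c_n\le(\log n)^{-a}$ for some $a>1/2$, the estimated mixing distribution is almost surely within $o(n^{-1/2})$ of the estimate that uses the true order. If $c_n\ge(\log n)^{-a}$ for some $a<1/2$, it almost surely fails to attain even the rate $(\log\log n/n)^{1/2}$. In the second case, with exactly one surplus component, the estimator infinitely often splits a true component into two nearly equal halves, so the mixing proportions are not strongly consistent.

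*AMS Subject Classifications.* Primary 62F12; secondary 62F10, 60F15.

*Keywords and phrases.* Constrained maximum likelihood, law of the iterated logarithm, overfitted mixture, strong consistency.

## 1. Introduction

Write $\varphi(x;\lambda)$ for the normal density with parameter $\lambda=(\theta,\sigma^2)$. A mixing distribution $G$ with masses $\pi_j$ at the points $\lambda_j$ gives the density and log-likelihood
$$f(x;G)=\sum_j\pi_j\varphi(x;\lambda_j),\qquad l_n(G)=\sum_{i=1}^n\log f(X_i;G).$$
The log-likelihood is unbounded, because a component may collapse onto an observation. Hathaway (1985) therefore restricted $G$ to
$$\Gamma_c=\{G:\ G\text{ has at most }p\text{ atoms and }\min_{j,k}\sigma_j/\sigma_k\ge c\}.$$
He proved that a maximizer exists once the sample has $p+1$ distinct values, and that it is strongly consistent if the true distribution $G_0$ is in $\Gamma_c$.

Let $\hat G_n$ be a maximizer over $\Gamma_{c_n}$. Tan, Chen and Zhang (2006) proved strong consistency and asymptotic efficiency for $c_n=\exp(-k\log^2n)$. Tanaka (2009) obtained strong consistency for $c_n=\exp(-n^\alpha)$ with $\alpha<1$. Both papers assume that $G_0$ has exactly $p$ atoms. In that setting nothing is lost by letting $c_n$ decrease slowly.

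Often $p$ is only an upper bound for the true order $q$. Chen and Tan (2009) proved that a penalized estimator of the mixing distribution remains consistent in this case. For compact parameter spaces, rates slower than $n^{-1/2}$ were studied by Chen (1995) and Ho and Nguyen (2016), and weak limits under strong identifiability by Le et al. (2026). Heinrich and Kahn (2018) recover the pointwise rate $n^{-1/2}$ with an estimator that favors small orders. For the constrained estimator, which has no penalty, two questions arise.

1. Does $\hat G_n$ behave, almost surely, as if the true order had been used?
2. If so, does this place a new restriction on $c_n$?

Both answers are yes, and the new restriction is that $c_n$ must not decrease too slowly. The dividing rate is $(\log n)^{-1/2}$, for every $G_0$ and every $p>q$. The sequences of Tan, Chen and Zhang lie on the good side, and Hathaway's constant bound lies on the bad side.

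The reason is a competition between two uses of a surplus component. It may fit a chance bump in the data while carrying negligible weight. About $\sqrt{\log n}/c_n$ positions are available, so this gains about $\log(\sqrt{\log n}/c_n)$ in log-likelihood. Or it may split a true component, which gains about $\log\log n$ at rare sample sizes. The two gains balance at $c_n=(\log n)^{-1/2}$.

The gain from chance bumps goes back to Hartigan (1985) and Bickel and Chernoff (1993) for location mixtures. The closest work on almost sure behavior is Gassiat and van Handel (2013). They determine the iterated logarithm fluctuations of the likelihood ratio in compact mixture models, and show that $\log\log n$ is the smallest order of penalty giving strongly consistent order selection. Their bounds for growing parameter sets have unspecified constants. Here the exact constant is needed, with unrestricted means and vanishing variances.

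Section 2 contains the notation and the likelihood bounds. The three theorems are stated and proved in Section 3, and Section 4 discusses their scope.

## 2. Notation and Preliminary Results

The observations are independent with density $f_0=\sum_{k=1}^q\pi_{0k}\varphi_{0k}$, where $\varphi_{0k}=\varphi(\cdot;\lambda_{0k})$, the $\lambda_{0k}$ are distinct and the $\pi_{0k}$ are positive. We assume throughout that
$$r=p-q\ge1,\qquad \limsup c_n<\min_{j,k}\sigma_{0j}/\sigma_{0k},\qquad L_n=\log(1/c_n)=o(n).\tag{1}$$
Put
$$t=t_n=(2\log\log n/n)^{1/2},\qquad \Lambda_n=L_n+\tfrac12\log\log n,\qquad E(x)=e^{x^2/40}.$$
We write $Pg=\int gf_0$, $\|g\|^2=Pg^2$ and $\nu_n(g)=\sum_{i\le n}\{g(X_i)-Pg\}$. Note that $PE^4<\infty$. The letter $C$ denotes constants not depending on $n$.

By affine equivariance, we may suppose that the largest true variance is 1, and that the means of the true components with variance 1 range from $\theta_-\le0$ to 0. Then $f_0$ is within constant factors of
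$$f_*=\max\{\varphi(\cdot;0,1),\varphi(\cdot;\theta_-,1)\}.$$
Also $|(\log f_0)'(x)|\le C(1+|x|)$.

Let $m$ be the power of 2 with $m/2<n\le m$, and set
$$T=\sqrt{\log m},\qquad D=\{x:f_*(x)\ge 1/(m\log^2m)\}.$$
For large $m$, $D$ is an interval with $[-1.4T,1.4T]\subset D\subset[-2T,2T]$, and $E\le m^{1/10}$ on $D$. Since $mP(D^c)\le C/\log^2m$, almost surely $X_1,\dots,X_m\in D$ for all large $m$.

A *component* is a function $u=\pi\varphi(\cdot;\lambda)$ with weight $\pi>0$. Define
$$M_u=\min(u,u^2/f_0),\qquad \rho(u)=\int M_u.$$
Separating the sets $\{u>f_0\}$ and $\{u\le f_0\}$ gives, for every Borel set $B$,
$$\int_Bu\le\rho(u)+\{\rho(u)P(B)\}^{1/2}.\tag{2}$$
For integrable $f\ge0$, let
$$R_n(f)=\sum_{i\le n}\log\frac{f(X_i)}{f_0(X_i)}-n\Big(\int f-1\Big),\qquad h^2(f)=\int(\sqrt f-\sqrt{f_0})^2 .$$
Call a sum of at most $p$ components *admissible* if it satisfies the ratio constraint, whatever its total weight. Normalizing $f$ cannot decrease $R_n(f)$. Hence $\hat f=f(\cdot;\hat G_n)$ maximizes $R_n$ among admissible sums, and $R_n(\hat f)\ge0$ for large $n$. Differentiation shows that each component $u$ of $\hat f$ satisfies
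$$\sum_i\frac{u(X_i)}{\hat f(X_i)}=n\pi,\qquad \sum_i\frac{u(X_i)}{\hat f(X_i)}(X_i-\theta)=0.\tag{3}$$

We use four standard facts.

**(F1)** Nonzero polynomial multiples of distinct normal densities are linearly independent on every interval. This follows from analyticity and comparison at $+\infty$.

**(F2)** Every sequence of normal densities has a subsequence along which either the parameters converge in $\mathbb R\times(0,\infty)$ or the densities tend to 0 almost everywhere.

**(F3)** A finite-parameter family built from arithmetic operations, exp, log, minima and indicators of intervals is a VC-subgraph class (Wilkie, 1996; Laskowski, 1992). Consider a subfamily with envelope $F$. For any probability measure $Q$ and $0<z<1$, it splits into $(C/z)^C$ sets of $L^2(Q)$-diameter at most $z\|F\|_{L^2(Q)}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). If $F\le b$ and $\|g\|\le s$ on the subfamily, then for $x\ge1+\log^+(\|F\|/s)$,
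$$\Pr\Big\{\max_{n\le m}\sup_g|\nu_n(g)|>C(s\sqrt{mx}+bx)\Big\}\le Ce^{-x}.\tag{4}$$
This combines Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) with the inequalities of Talagrand (1996) and Montgomery-Smith (1993). The constants depend only on the full family.

**(F4)** Let $V$ be a finite-dimensional space of centered functions in $L^2(P)$, and identify $\nu_n$ with an element of $V$ through the inner product. Almost surely, the paths $s\mapsto\nu_{\lfloor sN\rfloor}/(Nt_N)$ on $[0,1]$ are relatively compact in the uniform norm. Their limit points are the absolutely continuous paths $x$ with $x(0)=0$ and $\int\|\dot x\|^2\le1$. Also, $\sup_g|\nu_n(g)|=O(nt_n)$ almost surely for a class that is Lipschitz in a bounded finite-dimensional parameter, if the envelope and Lipschitz constant are in $L^2(P)$. See Strassen (1964) and Dudley and Philipp (1983).

The first lemma controls cancellation among nearby components. Its proof is the classical device of dividing and differentiating.

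**Lemma 1.** *Fix integers $k,a\ge0$ and a number $\beta_0>0$. There are $K$ and $C$ with the following property. Let $U=\sum_{j\le k}P_je^{Q_j}$, where the $P_j$ are polynomials of degree at most $a$, and the $Q_j$ are quadratics with $Q_j(0)=0$ and coefficients bounded by $\beta\le\beta_0$. With $J(U)=\max_{i\le K}|U^{(i)}(0)|$,*
$$|U(z)|\le CJ(U)(1+|z|)^K\exp\{C\beta(1+|z|)^2\},\qquad z\in\mathbb C.$$

*Proof.* Use induction on $k$, the case $k=0$ being trivial. Put $V=e^{-Q_k}U$. Then $V^{(a+1)}$ has the same form, with $k-1$ terms, degrees at most $2a+1$ and coefficient bound $2\beta$. Let $K'$ be the integer supplied for it by induction, and take $K=K'+a+1$. The derivatives of $V$ at 0 up to order $K$ are bounded by $CJ(U)$. Taylor's formula of order $a$, with the inductive bound in the remainder, gives the claim for $V$. Now multiply by $e^{Q_k}$. □

**Lemma 2.** *Let $f_n$ be mixture densities with at most $p$ components and $h_n=h(f_n)\to0$. Every subsequence has a further subsequence along which*
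$$f_n=f_0+\delta+u_1+\dots+u_r,\qquad\delta=\sum_k\varphi_{0k}U_k.\tag{5}$$
*Here $\varphi_{0k}(\pi_{0k}+U_k)$, called the $k$th cluster, is the sum of the components whose parameters tend to $\lambda_{0k}$. Each $u_j$ is zero or a component whose parameter stays away from all the $\lambda_{0k}$. Moreover,*
$$|U_k|\le Ch_nE,\qquad|\delta|\le Ch_nEf_0,\qquad\rho(u_j)\le Ch_n^2 .$$
*If $h_n=O(t_n)$, we may also arrange that each $U_k/t_n$ converges pointwise to a polynomial.*

*Proof.* We have $\int|f_n-f_0|\le2h_n$. Pass to a subsequence along which the weights converge and (F2) applies to each component. By (F1), the weight of the $k$th cluster tends to $\pi_{0k}$. So every cluster is nonempty, and (5) holds.

Lemma 1 applies to $U_k$ with $\beta\to0$. With $B_n=\sum_kJ(U_k)$, it gives $|U_k|\le CB_nE$ on the real line. By the theorems of Montel and Liouville, $U_k/B_n$ converges along a further subsequence to a polynomial $P_k$, with $\sum_kJ(P_k)=1$.

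Suppose $h_n/B_n\to0$ along such a subsequence. By dominated convergence, $\sum_ju_j/B_n\to-\sum_kP_k\varphi_{0k}$ in $L^1$. The weights of the $u_j/B_n$ are then bounded. By (F2), the limit is a combination of normal densities other than the $\varphi_{0k}$, which contradicts (F1). Hence $B_n=O(h_n)$. This proves the bounds on $U_k$ and $\delta$, and the last assertion.

Finally, $\min(|y|,y^2)$ is within constant factors of $(\sqrt{1+y}-1)^2$ for $y\ge-1$. Since $\sum_ju_j=(f_n-f_0)-\delta$, we obtain $\rho(u_j)\le C(h_n^2+\|\delta/f_0\|^2)$. □

**Lemma 3.** *Almost surely, the following hold for all large $n$.*

1. *If $f$ is a sum of at most $p$ components with $\pi_j\le1$, $|\theta_j|\le n$ and $\sigma_j\le n$, then*
$$R_n(f)+nh^2(f)\le C\log(n+1/\min_j\sigma_j).$$
2. *We have $nh^2(\hat f)\le C(L_n+\log n)$. Every component of $\hat f$ has $\theta\in D$ and $\sigma\ge c_n/2$.*

*Proof.* Note that
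$$R_n(f)+nh^2(f)=\sum_i\log(f/f_0)(X_i)+2n\Big(1-\int\sqrt{ff_0}\Big).$$
For fixed $f$, the exponential of half this quantity has mean at most 1.

Let $N=\lceil n+1/\min\sigma_j\rceil$. Round the weights and means up to the grid $N^{-4}\mathbb Z$. Replace each $\sigma$ by a grid point $\sigma'\in[\sigma+N^{-4},\sigma+2N^{-4}]$, and multiply the resulting sum by $1+4N^{-3}$. Since
$$\frac{\varphi(x;\theta,\sigma^2)}{\varphi(x;\theta',\sigma'^2)}\le\frac{\sigma'}\sigma\exp\Big\{\frac{(\theta-\theta')^2}{2(\sigma'^2-\sigma^2)}\Big\},$$
we get one of $N^C$ fixed functions $\bar f\ge f$, with $\int(\bar f-f)\le CN^{-3}$. The quantity above for $f$ exceeds that for $\bar f$ by at most 1. Markov's inequality, summed over $n$ and $N\ge n$, and the Borel–Cantelli lemma prove part 1.

By (3), the fitted means lie in $D$. No fitted $\sigma_j$ exceeds the sample range, since truncating all the scales there preserves the constraint and increases the likelihood.

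Next we bound the largest scale $\sigma_{\max}$ from below, as in Tan, Chen and Zhang (2006). By the Glivenko–Cantelli theorem, there is $b>0$ such that eventually half the observations are at distance at least $b$ from all the fitted means. Thus
$$-Cn\le l_n(\hat G_n)\le n\log\{1/(c_n\sigma_{\max})\}-nb^2/(4\sigma_{\max}^2),$$
which forces $\sigma_{\max}\ge1/n$. Part 1 now gives the bound on $h(\hat f)$. In particular $h(\hat f)\to0$, so Lemma 2 gives $\sigma_{\max}\ge1/2$ eventually. □

We next count the essentially different positions of a small component. Let $A$ be either
$$A_1=(\log m)^2\qquad\text{or}\qquad A_2=(\log\log m)^2,$$
and put $\epsilon=\sqrt{A/m}$ and $\|g\|_*=\|g\|/\epsilon+\sup|g|$. Let $\mathcal U$ consist of the components with
$$\theta\in D,\qquad\sigma\ge e^{-A},\qquad\rho(u)\le\epsilon^2.$$
A member of $\mathcal U$ is *light* if $\pi\le\epsilon/A^2$, and *heavy* if $\pi\ge\epsilon/(2A^2)$. The overlap is deliberate. Put $g_u=1_D\log(1+u/f_0)$, so that $g_u^2f_0\le M_u$.

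**Lemma 4.** *Let $m$ be large and $e^{-A}\le\tau\le1$. The family $\{g_u:u\in\mathcal U,\ \sigma\ge\tau\}$ splits into at most $A^CT/\tau$ sets of $\|\cdot\|_*$-diameter at most $A^{-2}$. For the heavy members of $\mathcal U$, $A^C$ sets suffice.*

*Proof.* Put $w=\min(\sigma,1/T)$, and let $|x|\le3T$. On the interval of length $w$ that starts at $x$ and points toward $\theta$, we have $u\ge e^{-1/2}u(x)$ and $f_0\le Cf_0(x)$. Therefore
$$M_u(x)\le C\epsilon^2/w.\tag{6}$$
It follows that $y=\log(u/f_0)\le CA$ within distance $1/T$ of $D$. Evaluating the quadratic $\log u$ at $x\pm w$ gives $w|y'(x)|\le CA-y(x)$ on $D$. Hence
$$0\le g_u\le CA,\qquad|g_u'|\le CA/w\qquad\text{on }D.$$

Call a subset of $\mathcal U$ a *group* if it has three properties:

- $w$ varies on it by a factor of at most 2;
- $\int_D\sup_uM_u\le CA\epsilon^2$;
- all its $g_u$ are at most $A^{-3}$ outside two fixed subintervals of $D$ of length at most $CAw$.

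A group splits into $A^C$ sets of the required diameter. To see this, apply the covering bound in (F3) with $Q=P$, and again with $Q$ uniform on a grid of mesh $wA^{-4}$ in the two intervals. The grid has at most $CA^5$ points, and the derivative bound controls the values between them. It remains to count groups.

*Case 1: $\sigma<1/T$.* Put $z=(x-\theta)/\sigma$. On $D$ we have $f_0(\theta)/f_0(x)\le e^{C|z|}$, and so
$$g_u(x)\le e^{CA-z^2/4},\qquad M_u(x)\le C\epsilon^2\sigma^{-1}e^{-z^2/2}.$$
Thus the components with $\sigma\in[2^j\tau,2^{j+1}\tau)$ and $\theta$ in a given interval of length $2^j\tau$ form a group. Summing over $j$ gives at most $CT/\tau$ groups.

*Case 2: $\sigma\ge1/T$.* If $A=A_1$, these components form a single group, by (6) and $A_1=T^4$.

Let $A=A_2$, and put $D_0=\{f_*\ge e^A/m\}$. The set $D\setminus D_0$ consists of two intervals of length at most $CA/T$. By (6), $\sup_uM_u$ has integral at most $CA\epsilon^2$ over them. On $D_0$, (6) gives $M_u/f_0\le CATe^{-A}\le A^{-6}$. So $g_u\le A^{-3}$ there, and $M_u$ is comparable to $W_u=u^2/f_*$.

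Let $S$ consist of the endpoints of $D_0$ and the point $\theta_-/2$. Between points of $S$, $\log W_u$ is a quadratic with second derivative $1-2/\sigma^2$. If $\sigma^2\ge2$, integration from $x$ in the direction in which $W_u$ increases gives $W_u(x)\le C\epsilon^2/\operatorname{dist}(x,S)$. If $\sigma^2<2$, the same argument gives
$$W_u(x)\le C\epsilon^2/\min\{\tau,\operatorname{dist}(x,S)\}.$$
In the latter case $W_u$ is log-concave on the whole line. If $x_u$ is its maximizer on $D_0$, then also $W_u(x)\le C\epsilon^2/|x-x_u|$.

Fix an interval $B$ of length $\tau$. All components with $\sigma^2\ge2$ or $x_u\in B$ satisfy, on $D_0$,
$$M_u(x)\le C\epsilon^2\Big[\min\Big\{T,\frac1{\operatorname{dist}(x,S)}\Big\}+\min\Big\{\frac1\tau,\frac1{\operatorname{dist}(x,B)}\Big\}\Big].$$
The integral of the right side is at most $CA\epsilon^2$. So these components form a group, and again $CT/\tau$ groups suffice.

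*Heavy components.* By (2), $\int_B\varphi(x;\lambda)\,dx\le2A^2\{\epsilon+P(B)^{1/2}\}$. Taking $B=[\theta-\sigma,\theta+\sigma]$ gives $\sigma\ge A^{-5}$. Taking $B=\{|x|>A\}$ gives $|\theta|\le A$ and $\sigma\le A$. For $A=A_1$, use the first assertion with $\tau=A^{-5}$. For $A=A_2$ we are in Case 2, and $W_u(\theta)\ge\epsilon^2/(CA^6)$. So $|\theta-x_u|\le CA^6$ whenever $\sigma^2<2$, and only $A^C$ groups occur. □

Let $\mathcal D$ be the set of linear combinations $\delta$ of at most $3p$ normal densities such that $|\delta|\le\epsilon Ef_0$. On $D$ this implies $|\delta|/f_0\le m^{-1/3}$. Let $\mathcal F(k,\tau)$ be the set of nonnegative functions
$$f=f_0+\delta+u_1+\dots+u_r,\qquad\delta\in\mathcal D,\quad u_j\in\mathcal U\cup\{0\},$$
in which at most $k$ nonzero $u_j$ fail to be heavy, and those have $\sigma_j\ge\tau$.

**Lemma 5.** *Almost surely, for all large $n$, both choices of $A$, all $k\le r$, all $\tau\in[e^{-A},1]$ and all $f\in\mathcal F(k,\tau)$,*
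$$R_n(f)\le k\log(T/\tau)+\log\log n+C\log A,\tag{7}$$
$$R_n(f)+nh^2(f)\le2k\log(T/\tau)+C\log\log n.\tag{8}$$

*Proof.* Put $g_f=1_D\log(f/f_0)$, and define
$$S_n(g)=\nu_n(g)-nP(e^g-1-g),\qquad H(g)=P(e^{g/2}-1)^2.$$
Then $H(g_f)\le C\epsilon^2$. When the observations lie in $D$,
$$R_n(f)\le S_n(g_f)+nP(D^c),\qquad R_n(f)+nh^2(f)\le S_n(g_f)+nH(g_f)+2nP(D^c).$$

On $D$ we have $g_f=\log\{1+\delta/f_0+\sum_j(e^{g_{u_j}}-1)\}$. Its partial derivatives with respect to $\delta/f_0$ and the $g_{u_j}$ are at most 2. Apply Lemma 4 to the $u_j$, and (F3) with envelope $\epsilon E$ to $1_D\delta/f_0$. This splits $\{g_f:f\in\mathcal F(k,\tau)\}$ into $N\le A^C(T/\tau)^k$ cells of $\|\cdot\|_*$-diameter at most $1/A$.

We show that $S_n$ and $nH$ vary by at most $C$ on each cell. Consider all differences $g_f-g_{f'}$ with $\|g_f-g_{f'}\|_*\le1/A$. By (6), they have an envelope $F\le1/A$ with $\|F\|\le\epsilon e^{CA}$. Apply (4) with $s=\epsilon/A$, $b=1/A$ and $x=CA$. It gives $|\nu_n(g_f-g_{f'})|\le C$ for all these differences and all $n\le m$, except with probability $Ce^{-A}$.

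For the deterministic terms, the derivatives of $e^y-1-y$ and $(e^{y/2}-1)^2$ are bounded by $2|e^{y/2}-1|+(e^{y/2}-1)^2$. So these terms vary by at most $Cn\epsilon^2/A\le C$ on a cell.

For fixed $g$, both $\exp S_n(g)$ and $\exp[\{S_n(g)+nH(g)\}/2]$ are nonnegative supermartingales starting at 1. Each ever exceeds $e^y$ with probability at most $e^{-y}$. Choose one $g$ in each cell, and take
$$y=\log N+\log\log m+2\log A.$$
It suffices to consider at most $A+2$ values of $\tau$, with successive ratios at most $e$. The total failure probability for a given $m$ is then at most $C/(A\log m)+Ce^{-A}$. This is summable over powers of 2. □

The next lemma shows that the gain from light components separates from the rest of the fit.

**Lemma 6.** *Almost surely, the following hold for all large $n$ and both choices of $A$. If $s$ is a sum of at most $r$ light components, $\delta\in\mathcal D$, and $u_+\ge0$ is integrable, then*
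$$\sum_iE(X_i)\min\{1,(s/f_0)(X_i)\}\le C/\epsilon,\tag{9}$$
$$R_n(f_0+\delta+u_++s)\le R_n(f_0+\delta+u_+)+R_n(f_0+s)+C,\tag{10}$$
$$R_n(f_0+\delta+s)\ge R_n(f_0+\delta)+R_n(f_0+s)-C.\tag{11}$$

*Proof.* For a light $u$, the Cauchy–Schwarz inequality gives
$$\int E\min(u,f_0)\le A\pi+\|E1_{\{E>A\}}\|\,\rho(u)^{1/2}\le C\epsilon/A.$$
After multiplication by $n$, this is at most $C/\epsilon$. Apply (4) to the functions $1_DE\min(1,u/f_0)$, with envelope $m^{1/10}$, norm bound $\epsilon m^{1/10}$ and $x=C\log m$. Their fluctuations are $o(1/\epsilon)$, and (9) follows.

Put $y=(\delta+u_+)/f_0$ and $z=s/f_0$. The difference between the two sides of (10), apart from $C$, is the sum over the observations of
$$\log\Big(1-\frac y{1+y}\,\frac z{1+z}\Big).$$
Each term is at most $2\epsilon E\min(1,z)$. When $u_+=0$, it is also at least $-2\epsilon E\min(1,z)$. Now use (9). □

The last lemma shows that the coefficient of $k$ in (7) is attained.

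**Lemma 7.** *Fix $b\ge0$ and $k\le r$, and take $A=A_2$. Almost surely, for all large $n$, there is a sum $s$ of $k$ light components with standard deviations in $[(\log n)^{-b},1]$ such that*
$$R_n(f_0+s)\ge\{k(b+\tfrac12)-o(1)\}\log\log n.$$

*Proof.* Assume $k\ge1$, and let $\sigma=\{\log(m/2)\}^{-b}$. Place points $\theta_1,\dots,\theta_N$ across $[T/100,T/50]$ with spacing $\sigma\sqrt A$. Then $\log N\sim(b+\frac12)\log\log m$. Put
$$\varphi_j=\varphi(\cdot;\theta_j,\sigma^2),\qquad a_j=\|1_D\varphi_j/f_0\|,\qquad\psi_j=1_D\varphi_j/(a_jf_0).$$

Let $\phi$ be the standard normal density. We have $f_0\ge\phi/C$ everywhere, and $f_0\le C\phi$ on $[0,\infty)$. The function $\varphi_j^2/\phi$ is proportional to a normal density with mean in $[\theta_j,2\theta_j]$ and variance at most 1. Hence $a_j^2$ is comparable to $\int\varphi_j^2/\phi$, which is at least $e^{\theta_j^2/2}$. In particular, $a_j$ exceeds a fixed positive power of $m$. Gaussian integration also gives, for $i\ne j$,
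$$P\psi_i\psi_j\le C\exp\{-(\theta_i-\theta_j)^2/(4\sigma^2)\}\le Ce^{-A/4}.$$
Finally, $\psi_j\le C\sigma^{-1}m^{1/25}$, and the total variation of $\psi_j$ is at most $m^{1/20}$.

By Komlós, Major and Tusnády (1975), we may suppose that $\nu_n(1_{(-\infty,x]})$ is uniformly within $O(\log^2n)$ of a Kiefer process, almost surely. Integration by parts gives $\nu_n(\psi_j)=Z_j(n)+o(\sqrt n)$ uniformly in $j$. Here the $Z_j$ are jointly Gaussian Brownian motions, with variance $1-o(1)$ per unit time and correlations at most $\varrho=Ce^{-A/4}$.

Divide the indices into $k$ nearly equal sets, and fix a small $\gamma>0$. By Slepian's inequality, comparing with equicorrelated variables, the maximum of $Z_j(n)$ over one set is below $(1-\gamma)\sqrt{2n\log N}$ with probability at most
$$\exp(-N^{\gamma/2})+\exp\{-1/(2\varrho)\}.$$
Apply this at $\lceil\log m\rceil+1$ equally spaced times spanning $[m/2,m]$. Between successive times, no $Z_j$ moves by more than $\sqrt m$, except with probability $CN(\log m)/m$. All these probabilities are summable over powers of 2. Thus, almost surely, each set contains for every large $n$ an index $j$ with
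$$\nu_n(\psi_j)\ge(1-o(1))\sqrt{2n\log N}.$$

Let $\Psi$ be the sum of the $k$ selected $\psi_j$. Put $\alpha=\sqrt{2\log N/n}$ and $s=\alpha\sum\varphi_j/a_j$, summed over the same indices. Each summand has $\rho\le C\alpha^2\le\epsilon^2$ and weight $\alpha/a_j$, so it is light. We have
$$R_n(f_0+s)\ge\alpha\nu_n(\Psi)-\frac{\alpha^2}2\sum_i\Psi^2(X_i)-n\int_{D^c}s.$$
The last term tends to 0, because $\int_{D^c}\varphi_j\le m^{-0.8}$. The variation bound and the Kolmogorov–Smirnov bound give $n^{-1}\sum_i\Psi^2(X_i)=P\Psi^2+o(1)=k+o(1)$. Hence $R_n(f_0+s)\ge(k-o(1))\log N$. □

## 3. Main results

Let $d(G,G')$ be the Wasserstein distance with cost $\min(1,|\lambda-\lambda'|)$. Let $\hat\pi_{(1)}\ge\dots\ge\hat\pi_{(p)}$ be the masses of $\hat G_n$, padded with zeros. Let $\hat q_n$ be the number of these that exceed $n^{-1/2}$. Finally, let $\tilde G_n$ be the constrained estimator computed with the true order $q$.

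Lemmas 2 and 3 show that $d(\hat G_n,G_0)\to0$ almost surely under (1). The theorems describe what happens beyond this weak convergence.

We write $f_\eta$ for a sum of $q$ components, where $\eta\in\mathbb R^{3q}$ lists the unnormalized weights, means and variances. The true value is $\eta_0$. By the uniform strong law and (F1), almost surely,
$$-n^{-1}\nabla^2R_n(f_\eta)\ \text{ is uniformly positive definite near }\eta_0\text{ for large }n.\tag{12}$$
Lemmas 2 and 3 also hold with $p=q$. So the parameter $\tilde\eta$ of $\tilde G_n$ is strongly consistent and eventually solves $\nabla R_n(f_\eta)=0$. By (12) and (F4), $\tilde\eta-\eta_0=O(t_n)$ almost surely.

**Theorem 1.** *Assume (1), and suppose that $c_n\le(\log n)^{-a}$ for some $a>1/2$ and all large $n$. Then, almost surely,*
$$\sqrt n\,\hat\pi_{(q+1)}\to0,\qquad\sqrt n\,d(\hat G_n,\tilde G_n)\to0.$$
*In particular, $\hat q_n\to q$ and $d(\hat G_n,G_0)=O(t_n)$ almost surely.*

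*Proof.* Fix a sample point at which the preceding results hold, with Lemma 7 used for all rational $b$. It suffices to prove the conclusions along a further subsequence of any given subsequence. We may therefore assume that $\hat f$ has the form (5).

*Step 1.* We show that $\hat f=f_{\hat\eta}+s$, where $\hat\eta\to\eta_0$, $s$ is a sum of $r$ components, and
$$\sum_i(1+X_i^2)\,s(X_i)/\hat f(X_i)=o(\sqrt n).\tag{13}$$

Almost surely, at least $r$ observations eventually exceed the upper $(\log^2n)/n$ quantile of $f_0$. At these points $f_0\le C(\log^3n)/n$. Add to $f_0$ a component of weight $1/n$ and scale $c_n$ at each of $r$ such points. The result is admissible, so
$$R_n(\hat f)\ge r(L_n-C\log\log n).\tag{14}$$
Passing to a further subsequence, we are in one of three cases.

*Case 1: $L_n/\log n\to\infty$.* Let $s$ be the sum of the $k\le r$ components with $\sigma<n^{-5}$, and put $f_1=\hat f-s$. Because of the clusters, $f_1\ge n^{-C}$ on $D$.

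Two observations lie within $n^{-4}$ of each other with probability $O(n^{-2})$, so almost surely this eventually does not occur. Each component of $s$ is then at most $e^{-n}$ at all observations but one, and at most $2/c_n$ at that one. By Lemma 3,
$$R_n(\hat f)\le R_n(f_1)+\sum_i\log\{1+(s/f_1)(X_i)\}\le kL_n+C\log n.$$
Comparison with (14) gives $k=r$, so each cluster is a single component. Also $\sum_i(s/\hat f)(X_i)\le r+1$, which gives (13).

*Case 2: $L_n=O(\log n)$ and $L_n/\log\log n\to\infty$.* Take $A=A_1$. By Lemmas 2 and 3, $\hat f\in\mathcal F(r,c_n/2)$. By (14), $R_n(\hat f)\ge(r-o(1))\Lambda_n$.

*Case 3: $L_n/\log\log n\to a'<\infty$.* Again $\hat f\in\mathcal F(r,c_n/2)$ with $A=A_1$. Inequality (8) then gives
$$nh^2(\hat f)\le C\log\log n.\tag{15}$$
By Lemma 2, the same membership therefore holds with $A=A_2$, and we use this value. Apply Lemma 7 with rational $b$ increasing to $a'$, or with $b=0$ if $a'=0$. The resulting functions $f_0+s$ are admissible for large $n$. So again $R_n(\hat f)\ge(r-o(1))\Lambda_n$.

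In Cases 2 and 3 we have $\log A=o(\Lambda_n)$. Let $k$ be the number of light components among the $u_j$. By (7),
$$(r-k-o(1))\Lambda_n\le\log\log n.$$
The hypothesis gives $\liminf\Lambda_n/\log\log n>1$, so $k=r$. Each cluster is thus a single component. Since $\hat f\ge f_0/2$ on $D$, (9) gives (13).

*Step 2.* By (3) and (13), $\int s=o(n^{-1/2})$. We next show that the gradient of $\eta\mapsto R_n(f_\eta+s)$ at $\hat\eta$ is $o(\sqrt n)$. Its weight and mean coordinates vanish. For the scales, the constraint may be active.

For a component $u_j$ of $\hat f$, the derivative in $\log\sigma_j$ is
$$\Delta_j=\sum_i\frac{u_j(X_i)}{\hat f(X_i)}\Big\{\frac{(X_i-\theta_j)^2}{\sigma_j^2}-1\Big\}.$$
By (1), the scales of $f_{\hat\eta}$ satisfy the constraint strictly among themselves. Let $\sigma_k$ be one of them.

If $\sigma_k$ cannot be increased alone, then all components of minimal scale belong to $s$. It can be increased together with their scales, by a common factor. In either event,
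$$\Delta_k\le\sum_i(s/\hat f)(X_i).$$
If $\sigma_k$ cannot be decreased alone, then all components of maximal scale belong to $s$, and it can be decreased together with their scales. Those scales are at least $1/2$, and the corresponding means are weighted averages by (3). In either event,
$$\Delta_k\ge-4\sum_iX_i^2(s/\hat f)(X_i).$$
By (13), $\Delta_k=o(\sqrt n)$.

*Step 3.* Removing $s$ changes the gradient by $\sum_i(\nabla f_{\hat\eta}/f_{\hat\eta})(X_i)\,(s/\hat f)(X_i)$. Since $|\nabla f_\eta/f_\eta|\le C(1+x^2)$ near $\eta_0$, this is also $o(\sqrt n)$. Thus $\nabla R_n(f_{\hat\eta})=o(\sqrt n)$, and (12) gives $\hat\eta-\tilde\eta=o(n^{-1/2})$. □

The proof shows that the $q$ heaviest components have the same efficient normal limit as the known-order estimator. So the efficiency theorem of Tan, Chen and Zhang (2006) holds, for their sequences $c_n$, without knowledge of the order. The next theorem shows that the exponent $1/2$ in Theorem 1 cannot be lowered.

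**Theorem 2.** *Assume (1), and suppose that $c_n\ge(\log n)^{-a}$ for some $a<1/2$ and all large $n$. Then, almost surely,*
$$\limsup_{n\to\infty}\frac{\hat\pi_{(q+1)}}{t_n}=\infty,\qquad\limsup_{n\to\infty}\frac{d(\hat G_n,G_0)}{t_n}=\infty.$$
*In particular, $\hat q_n>q$ infinitely often.*

*Proof. Step 1: a competing fit.* Choose any true component and label it 1. The entries of $\nabla f_{\eta_0}/f_0$ span the space $\mathcal T$ of functions $\sum_kP_k\varphi_{0k}/f_0$ with $\deg P_k\le2$. This space contains the constants. By (F1), there are a vector $\zeta$ and a number $\mu^*>0$ such that
$$v=\{\zeta\cdot\nabla f_{\eta_0}+\mu^*\pi_{01}\varphi_{01}^{(4)}/8\}/f_0$$
has norm 1 and is orthogonal to $\mathcal T$.

Obtain $f^*$ from $f_{\eta_0+t\zeta}$ by splitting the first component into two halves, with variances shifted by $\pm\sqrt{t\mu^*}$. Since $\partial\varphi/\partial\sigma^2=\varphi''/2$,
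$$f^*/f_0=1+tv+t^2z_n,\qquad|z_n|\le CE.$$
The $z_n$ are nonrandom, so a fourth moment bound gives $\nu_n(z_n)=o(n)$ almost surely. Expanding the logarithm yields
$$R_n(f^*)=t\nu_n(v)-(1+o(1))\log\log n.$$

Call a sequence of sample sizes *extremal* if $\nu_n(v)/(nt_n)\to1$ along it. By (F4), such sequences exist almost surely. Along all of them, $\nu_n(g)/(nt_n)\to P(vg)$ for $g$ in any prescribed finite-dimensional subspace of $L^2(P)$. In particular $\nabla R_n(f_{\eta_0})=o(nt_n)$. With (12), this gives
$$R_n(f^*)\sim\log\log n,\qquad\sup_{\eta\text{ near }\eta_0}R_n(f_\eta)=o(\log\log n).\tag{16}$$

Work along an extremal sequence. Pass to a subsequence along which (5) holds and $L_n/\log\log n\to a'<1/2$. The argument of Case 3 above gives (15) and $\hat f\in\mathcal F(r,c_n/2)$ with $A=A_2$. Also $f^*-f_0\in\mathcal D$.

*Step 2: the other surplus components.* Write $\hat f=f_1+s$, where $s$ is the sum of the $k$ light components among the $u_j$. Apply (7) to $f^*+s$. By (11) and (16),
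$$R_n(f_0+s)\le R_n(f^*+s)-R_n(f^*)+C\le(k+o(1))\Lambda_n.$$
Thus $f^*$ uses up the whole term $\log\log n$ in (7), and none of it is left for $s$.

On the other hand, adding to $f^*$ the $r-1$ components from Lemma 7 gives an admissible sum. By (11),
$$R_n(\hat f)\ge\log\log n+(r-1-o(1))\Lambda_n.$$
Combining the two bounds with (10), we obtain
$$R_n(f_1)\ge\log\log n+(r-1-k-o(1))\Lambda_n.$$
If $k=r$, then $f_1=f_\eta$ with $\eta\to\eta_0$, while the right side is $(\frac12-a'-o(1))\log\log n$. This contradicts (16). So $k\le r-1$, and $R_n(f_1)\ge(1-o(1))\log\log n$.

*Step 3: the direction of the fit.* The average $(f_1+f^*)/2$ belongs to $\mathcal F(0,1)$. Hence (7) gives
$$\frac12\sum_i\Big(\frac{f_1-f^*}{f_1+f^*}\Big)^2(X_i)\le R_n\Big(\frac{f_1+f^*}2\Big)-\frac{R_n(f_1)+R_n(f^*)}2\le o(nt^2).$$
Heavy components have $\sigma\ge1/T$. So by (6), on $[0,1]$ we have $f_1+f^*\le C$ and $|f_1-f^*|/t\le\log m$. Apply (4) to the functions $1_{[0,1]}(f_1-f^*)^2/t^2$ subject to this bound, with $x=\log m$. It follows that $\int_0^1(f_1-f^*)^2=o(t^2)$. Since $\int s=o(t)$,
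$$(\hat f-f_0)/t\to vf_0\qquad\text{in }L^1[0,1].$$

By (15) and Lemma 2, we may assume that each $U_k/t$ tends to a polynomial $P_k$. By (2), the weights of the $u_j/t$ are bounded, so (F2) applies to them. Then (F1) gives $\sum_kP_k\varphi_{0k}=vf_0$, with equality term by term.

By dominated convergence, each cluster therefore has the same mass and moments, up to $o(t)$, as the corresponding part of $f^*$. In particular, the third and fourth cumulants of the normalized first cluster satisfy
$$\kappa_3=o(t),\qquad\kappa_4\sim3\mu^*t.\tag{17}$$

*Step 4.* For a normal mixture with random parameter $(\theta,\sigma^2)$,
$$\kappa_4=3\operatorname{var}(\sigma^2)+6\operatorname{cum}(\theta,\theta,\sigma^2)+\operatorname{cum}_4(\theta).$$
So (17) implies $t\le C\sum_j\pi_j|\lambda_j-\lambda'|^2$ for every $\lambda'$, where the sum is over the first cluster. The atoms of that cluster all tend to $\lambda_{01}$.

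Taking $\lambda'=\lambda_{01}$ gives $t=o\{d(\hat G_n,G_0)\}$. Taking $\lambda'$ to be the heaviest atom of the cluster shows that the second largest weight in it, divided by $t$, tends to infinity. Every cluster also contains an atom with weight bounded away from 0. Hence $\hat\pi_{(q+1)}/t\to\infty$. □

With one surplus component, the loss is a power of $n$, and the mixing proportions themselves fail to be strongly consistent.

**Theorem 3.** *In the setting of Theorem 2, let $p=q+1$, and fix $k\le q$. Almost surely, there is a sequence of sample sizes along which two atoms of $\hat G_n$ tend to $\lambda_{0k}$, each with mass tending to $\pi_{0k}/2$. Along this sequence,*
$$\liminf\,(n/\log\log n)^{1/4}\,d(\hat G_n,G_0)>0.$$

*Proof.* Label the chosen component 1, and keep the notation of the last proof. We introduce a parameter that measures the imbalance of the split. We then show that it changes sign while moving in very small steps.

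*Step 1: coordinates.* Let $Y$ have mean zero and be supported on the two roots of $y^2-\xi y-\mu$, where $\mu>0$. Its variance is $\mu$, and its two probabilities are
$$\tfrac12\{1\pm\xi/\sqrt{\xi^2+4\mu}\}.\tag{18}$$
For $\vartheta=(\eta,\mu,\omega,\xi)$, obtain $f_\vartheta$ from $f_\eta$ by replacing $\lambda_1$ with the random parameter $\lambda_1+Y(\omega,1)$. Put
$$\beta=(\eta-\eta_0,\mu,\mu\omega,\mu\xi),\qquad\beta^*=(\zeta,\mu^*,0,0).$$
We claim that along every extremal sequence, eventually $\hat f=f_{\hat\vartheta}$ with $\hat\beta_n/t\to\beta^*$.

It suffices to argue along the subsequences used in Theorem 2. By (17), the first cluster has two atoms. So the other clusters have one atom each, and no components remain. Write the random parameter of the first cluster as $\lambda_1+Y(\alpha,\alpha')$, where $\alpha^2+\alpha'^2=1$ and $\mu,\xi\to0$. With $w=3\alpha'+\xi\alpha^2$, direct calculation gives
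$$\kappa_3=\mu\alpha w,\qquad\kappa_4=\mu(w^2-6\alpha'^2-2\mu\alpha^4).$$
Thus $\kappa_4\le C\mu|w|$, and $|\alpha|\kappa_4\le C|\kappa_3|$. By (17), $\alpha\to0$.

We may therefore rescale the direction to $(\omega,1)$ with $\omega\to0$. Then $\kappa_4\sim3\mu$, so $\mu/t\to\mu^*$. Matching the masses, means and variances of the clusters with those of $f^*$ gives $\hat\eta=\eta_0+t\zeta+o(t)$. This proves the claim.

*Step 2: the likelihood equations.* Quadratic interpolation at 0 and the two roots gives
$$f_\vartheta=f_\eta+\frac{\mu\pi_1}{2\pi\mathrm i}\oint\frac{\varphi(\cdot;\lambda_1+y(\omega,1))}{y(y^2-\xi y-\mu)}\,dy,$$
where the contour is a fixed small circle around 0. Hence $\psi_\vartheta=\nabla_\beta f_\vartheta/f_\vartheta$ extends smoothly, as a function of $\vartheta$, to a neighborhood of $\vartheta_0=(\eta_0,0,0,0)$ in $\{\mu\ge0\}$. If the circle and the neighborhood are small enough, then $\psi_\vartheta$, $f_\vartheta/f_0$ and their first three $\vartheta$-derivatives are bounded by $CE$.

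Write $\psi_0=\psi_{\vartheta_0}$. The entries of $\psi_0f_0$ are those of $\nabla f_{\eta_0}$, followed by nonzero multiples of $\varphi_{01}^{(4)}$, $\varphi_{01}^{(3)}$ and $\varphi_{01}^{(6)}$. So $I=P\psi_0\psi_0^\top$ is nonsingular, and $v=\beta^*\cdot\psi_0$.

By (1), the constraint is inactive at $\hat\vartheta$. Therefore $\hat\beta_n$ is a zero of
$$\Phi_n(\beta)=n^{-1}\nabla_\beta R_n(f_\vartheta)=n^{-1}\nu_n(\psi_\vartheta)-\int\psi_\vartheta(f_\vartheta-f_0).$$
Let a dot denote the derivative in $\vartheta$. Along an extremal sequence, suppose that $\beta/t\to\beta^*$. Then $\vartheta\to\vartheta_0$ and $\partial\vartheta/\partial\beta=O(1/t)$. By (F4) and dominated convergence, both
$$n^{-1}\nu_n(\dot\psi_\vartheta)\qquad\text{and}\qquad\int\dot\psi_\vartheta(f_\vartheta-f_0)$$
equal $t\{P(v\dot\psi_0)+o(1)\}$. These terms cancel in the derivative of $\Phi_n$, leaving
$$\nabla_\beta\Phi_n(\beta)=-I+o(1).\tag{19}$$

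We draw two consequences. First, put $Z_n=I^{-1}\nu_n(\psi_0)/(nt_n)$. By (F4), $\Phi_n(t\beta^*)=tI(Z_n-\beta^*)+O(t^2)$. Hence
$$\hat\beta_n/t-\beta^*=Z_n-\beta^*+o(|Z_n-\beta^*|)+O(t).\tag{20}$$
Second, $E(X_{n+1})=O(n^{1/10})$, so $\Phi_{n+1}(\hat\beta_n)=O(n^{-9/10})$. If $n$ and $n+1$ both belong to the extremal sequence, (19) gives
$$\hat\beta_{n+1}-\hat\beta_n=O(n^{-9/10}).\tag{21}$$

*Step 3: a change of sign.* Let $e$ be the last coordinate vector. Both $\beta^*\cdot\psi_0$ and $e\cdot\psi_0$ are centered. For small $\gamma>0$, let $x$ be the piecewise linear path with $x(0)=0$ and
$$x(1-\gamma)=(1-K\gamma)\{(1-\gamma)\beta^*-\gamma e\},\qquad x(1)=(1-K\gamma)(\beta^*+\gamma e).$$
Its energy $\int\dot x^\top I\dot x$ is at most $(1-K\gamma)^2(1+C\gamma)$. This is at most 1 for a suitable fixed $K$.

By (F4), there are almost surely arbitrarily large $N$ with the following properties. Throughout the window $(1-\gamma)N\le n\le N$, we have $|Z_n-\beta^*|\le C\gamma$. The last coordinate of $Z_n$ is at most $-\gamma/2$ at the start of the window, and at least $\gamma/2$ at its end.

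Choose such windows for a sequence $\gamma_j\to0$, with $t_{N_j}=o(\gamma_j)$. Their union is an extremal sequence. By (20), $\hat\mu\hat\xi$ changes sign in every sufficiently late window. By (21), each such window contains an $n$ with $|\hat\mu\hat\xi|\le Cn^{-9/10}$.

At these sample sizes, $\hat\mu\sim\mu^*t$, so $\hat\xi=O(n^{-2/5})=o(\sqrt{\hat\mu})$. The probabilities (18) tend to $1/2$. Both atoms lie at distance $(1+o(1))\sqrt{\mu^*t}$ from $\lambda_{01}$, which gives the bound on $d$. □

## 4. Discussion

A loose constraint acts as a penalty on the order, although none appears in the likelihood. To use a component for modeling the data, the estimator must give up a gain of about $\log(\sqrt{\log n}/c_n)$ that the component could earn as a spurious bump. Theorems 1 and 2 compare this implicit penalty with the level $\log\log n$, familiar from Hannan and Quinn (1979) and Gassiat and van Handel (2013).

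The failures in Theorems 2 and 3 occur at rare, random sample sizes. Along a nonrandom sequence with $\sum(\log\log n)^{-2}<\infty$, the union bound in Lemma 5 works without the term $\log\log m$. The proof of Theorem 1 then needs only (1). Its two limits therefore hold in probability on both sides of the threshold, which concerns almost sure behavior only.

All the results are for a fixed $G_0$ and for the global maximizer. We have not settled the boundary case $c_n=(\log n)^{-1/2+o(1)}$, and we do not claim that the exponent $1/4$ in Theorem 3 is the worst possible. Theorem 3 is proved only for $p=q+1$. With more surplus components, the light ones may jump between successive sample sizes, and our proof of (21) does not cover this.
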